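# A Discrete Bouncy Particle Sampler with Relaxation Time $O(d^{1/4})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Bouncy Particle Sampler of Sherlock and Thiery is an exact, non-reversible Markov chain that uses only values of the target density and its gradient. Their small-step analysis indicates a cost proportional to the dimension $d$, and leaves the choice of step size open.

We show that the sampler is far more efficient with large steps, provided that each refreshment also updates the distance to a fixed centre. With steps of length $d^{1/4}$, the chain converges exponentially in $L^2$ with relaxation time $O(d^{1/4})$. We assume that the one-dimensional radial update has a dimension-free spectral gap, and that the target agrees with a reference density on a shell carrying a fixed share of the mass of every ray. The reference density is confining, and satisfies a Poincaré inequality and bounds on derivatives up to order four. Neither independence nor convexity is required. For log-concave targets of this kind, one Metropolis step serves as the radial update, and the tails may be arbitrarily light.

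On a Gaussian target with condition number two, no tuning improves the bound by more than a factor of order $(\log d)^{1/4}$. On the same target, the continuous-time sampler with the radial update and the discrete sampler without it both cost at least order $d^{1/2}$.

## 1 Introduction

The Bouncy Particle Sampler (Peters & de With, 2012; Bouchard-Côté et al., 2018) moves along straight lines and reflects its velocity off the contours of the target at random times. Simulating these times usually calls for bounds on the gradient of the log-density. Sherlock & Thiery (2022) avoid such bounds by working in discrete time. Their algorithm proposes a step of length about $\delta$. If this is rejected, it reflects the velocity at the rejected point and proposes a second step from there. If that is also rejected, it reverses the velocity.

Most of what is known about these algorithms in high dimension concerns the limit $\delta\to0$. For isotropic Gaussian targets, the log-density needs order $d$ bounces to decorrelate (Sherlock & Thiery, 2022; Bierkens et al., 2022). For well-conditioned targets, the $L^2$ bounds of Andrieu et al. (2021) and Lu & Wang (2022) also amount to order $d$ bounces. This is the order known for random walk Metropolis (Andrieu et al., 2024) and for its persistent version (Dubail, 2026). The scaling limit of Deligiannidis et al. (2021) suggests order $d^{1/2}$ for low-dimensional marginals, and Chevallier (2026) identifies $d^{1/2}$ as a barrier for standard piecewise deterministic samplers. Sherlock and Thiery leave open how $\delta$ should depend on $d$. They also observe numerically that their sampler, although somewhat less efficient than Hamiltonian Monte Carlo at stationarity, is much more reliable in light tails.

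We prove that the dimension scaling of Hamiltonian Monte Carlo and robustness to light tails can be obtained together. The only change to the algorithm is a one-dimensional update of the radius at refreshment times. Under the smoothness, Poincaré and radial assumptions of Section 3.1, Theorem 1 shows that $\delta=d^{1/4}$ gives relaxation time $O(d^{1/4})$. The bound covers every square-integrable observable, including the log-density. Theorem 2 shows on a Gaussian example that the exponent is optimal for this algorithm, and that both the discrete steps and the radial update are needed. The discrete sampler can therefore be polynomially faster than its own continuous-time limit.

The exponent $1/4$ is familiar from Hamiltonian Monte Carlo, for product targets at stationarity (Beskos et al., 2013) and for dependent targets from a warm start (Chen & Gatmiry, 2023). Those results do not bound the $L^2$ relaxation time. In that sense, standard leapfrog Hamiltonian Monte Carlo needs at least order $(d/\log d)^{1/2}$ gradients on some well-conditioned Gaussians (Lee et al., 2021), and it can fail to be geometrically ergodic in light tails (Livingstone et al., 2019). For approximate sampling from globally smooth, strongly log-concave targets, stronger complexity results are known. The proximal sampler of Chen et al. (2026) uses $\tilde O(d^{1/4})$ expected queries from a warm start, with square-root dependence on the condition number. OpenAI (2026) obtains $d^{\epsilon}$ queries at fixed accuracy when the condition number is at most two. We do not improve those query bounds. Our result concerns a fixed Markov kernel that is exact for every target and has bounded cost per iteration. We know of no earlier $O(d^{1/4})$ relaxation bound for such a kernel on a comparable class of targets.

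The closest algorithm is Hug and Hop (Ludkin & Sherlock, 2023). The idea of following contours with the discrete bounce, and changing contour with a separate kernel, is theirs. Scale moves appear in Liu & Sabatti (2000) and, as a cure for poor tail behaviour, in Ostmeyer (2025). Our proof uses a corrector in the manner of Dolbeault et al. (2015). A discrete-time corrector, and conditioning on a Gaussian perturbation of the position, are also used by Chen et al. (2026). The third-derivative condition is that of Chen & Gatmiry (2023).

Throughout, the target is a positive probability density $\pi\propto e^{-U}$ on $\mathbb R^d$, and $\gamma$ is the standard Gaussian distribution. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, $|\cdot|_{\rm op}$ for the operator norm, and $\Delta$ for the Laplacian. We set $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. A function of $x$ is *angular* if it depends only on $x/|x|$.

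## 2 The sampler

### 2.1 Algorithm description

The chain has state $(x,v)$ and invariant distribution $\mu=\pi\otimes\gamma$. Fix a step size $\delta>0$, a refreshment probability $r$, and a non-vanishing measurable vector field $\mathscr F$. Unless stated otherwise, $\mathscr F=\nabla U$ wherever this gradient exists and is non-zero. Put $h=\delta/\sqrt d$ and
$$
y=x+hv,\qquad v^*=v-2\frac{\langle v,\mathscr F(y)\rangle}{|\mathscr F(y)|^2}\mathscr F(y),\qquad z=y+hv^*.
$$
Write $D_1=U(y)-U(x)$ and $D_2=U(z)-U(x)$. One iteration has two steps.

1. **Move.** Go to $(y,v)$, $(z,v^*)$ or $(x,-v)$, with respective probabilities
$$
p_1=1\wedge e^{-D_1},\qquad p_2=\{(1\wedge e^{-D_2})-p_1\}_+,\qquad p_3=1-p_1-p_2. \tag{1}
$$
2. **Refreshment.** With probability $r$, draw a new velocity from $\gamma$ and apply a radial kernel to the position. Otherwise do nothing.

Equation (1) is the delayed-rejection rule of Sherlock & Thiery (2022), written with unconditional probabilities. Without the radial kernel, this is their algorithm with Gaussian direction $u=v/\sqrt d$ and full refreshment at rate $\kappa$, where $r=1-e^{-\kappa\delta}$.

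### 2.2 Radial dynamics

Choose a centre and take it as the origin. Given $\omega=x/|x|$, the radius has distribution $\pi_\omega(\mathrm dt)\propto t^{d-1}\pi(t\omega)\,\mathrm dt$. A *radial kernel* keeps $\omega$ fixed and updates $t$ reversibly with respect to $\pi_\omega$. One choice is an exact draw from $\pi_\omega$. A cheaper choice is the **dilation step**: draw $s\sim N(0,1)$ and
$$
\text{accept } x^\dagger=e^{s/\sqrt d}x \text{ with probability } 1\wedge\{e^{s\sqrt d}\pi(x^\dagger)/\pi(x)\}. \tag{2}
$$
With (2), an iteration uses at most one gradient and three density evaluations.

### 2.3 Large steps

The following heuristic explains the result and is not used in the proofs. The reflection can be written as $v^*=v-2\lambda\nabla U(y)$, where
$$
\lambda=\frac{\langle v,\nabla U(x+hv)\rangle}{|\nabla U(x+hv)|^2}\approx\frac{\langle v,\nabla U(x)\rangle}{|\nabla U(x)|^2}+h\frac{\Delta U(x)}{|\nabla U(x)|^2}.
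$$
The first term has size $d^{-1/2}$. The second is close to $h$, because $\Delta U$ and $|\nabla U|^2$ have the same mean under $\pi$. When $\delta\gg1$ the second term dominates, and the first proposal is almost always rejected. The move then resembles a leapfrog step of size $2h$, with a kick rescaled to preserve $|v|$. It travels quickly along a contour but hardly changes $U$. The radial kernel supplies the missing movement.

## 3 Algorithm tuning through the relaxation time

### 3.1 Upper bound

Let $P$ be the Markov operator of one iteration, acting on the space $L^2_0(\mu)$ of mean-zero functions. Its relaxation time is
$$
t_{\rm rel}=\min\{n\ge1:\ \|P^n\|\le1/2\}.
$$
The $\chi^2$-divergence from $\mu$ decreases by at least a factor of four every $t_{\rm rel}$ iterations. Every $f\in L^2(\pi)$ has asymptotic variance at most $4t_{\rm rel}\operatorname{Var}_\pi(f)$.

Fix $K\ge1$. The assumptions involve a reference density $\nu\propto e^{-V}$ and its shell
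$$
\mathcal A=\{x:\ 1/4<\tau(x)<4\},\qquad \tau(x)=\langle x,\nabla V(x)\rangle/d .
$$

**A1.** $V\in C^4(\mathbb R^d)$, and for all $x$ and all unit vectors $e$,
$$
|\nabla^2V(x)|_{\rm op}\le K,\qquad |\partial_e\nabla^2V(x)|\le K,\qquad |\Delta^2V(x)|\le Kd .
$$

**A2.** $\operatorname{Var}_\nu(f)\le K\nu(|\nabla f|^2)$ for all $f\in H^1(\nu)$. Moreover, $|\nabla V(0)|\le K\sqrt d$ and $\langle x,\nabla V(x)\rangle\ge|x|^2/K-Kd$ for all $x$.

**A3.** $U=V$ on $\mathcal A$, and $\pi_\omega\{t:t\omega\in\mathcal A\}\ge1/K$ for every $\omega$.

**A4.** On every ray, the Dirichlet form of the radial kernel is at least $K^{-1}\operatorname{Var}_{\pi_\omega}$.

No smoothness of $U$ is needed outside the shell. An exact radial draw always satisfies A4.

**Theorem 1.** *There are constants $C$ and $d_0$, depending only on $K$, with the following property. If A1–A4 hold, $d\ge d_0$, $\log d\le\delta\le Kd^{1/4}$ and $0<r\le1/2$, then*
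$$
t_{\rm rel}\le C\left(\frac1r+\frac{rd}{\delta^2}\right).
$$
*In particular, $\delta=d^{1/4}$ and $r=d^{-1/4}$ give $t_{\rm rel}\le 2Cd^{1/4}$.*

The proof is in Appendices A and B.

### 3.2 Tuning of the step size $\delta$

The bound is minimized at $r=\delta/\sqrt d$, that is, at $\kappa\approx d^{-1/2}$. It then has order $\sqrt d/\delta$. The next theorem shows that this gain cannot continue much beyond $\delta=d^{1/4}$.

**Theorem 2.** *Let $d$ be even and sufficiently large, and let $\pi$ be the centred Gaussian distribution with precision $\operatorname{diag}(I_{d/2},2I_{d/2})$. There is an absolute constant $c>0$ such that the following hold.*

*(i) For every $\delta>0$, every $r$ and every radial kernel,*
$$
t_{\rm rel}\ge c\max\left[\frac{\sqrt d}{\delta},\ \exp\left\{c\min\left(\frac{\delta^4}{d},d\right)\right\}\right]
\qquad\text{and}\qquad t_{\rm rel}\ge c\left(\frac d{\log d}\right)^{1/4}.
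$$

*(ii) If the radial kernel is omitted, then $t_{\rm rel}\ge c\sqrt d$ for every $\delta$, $r$ and $\mathscr F$.*

*(iii) Consider the stationary continuous-time Bouncy Particle Sampler with velocity distribution $\gamma$, with refreshments and radial updates at Poisson times. If its semigroup has norm at most $1/2$ on $L^2_0(\mu)$ at time $t$, then the expected number of bounces in $[0,t]$ is at least $c\sqrt d$.*

This target satisfies A1–A3 with $K=2$ for large $d$. The loss from too large a step is severe: $\delta=d^{1/4+\epsilon}$ already makes the relaxation time super-polynomial. The proof is in Appendix C.

### 3.3 Convergence and tail behaviour

For log-concave targets, the conditions along rays hold automatically.

**Proposition 1.** *Suppose that $V$ satisfies A1–A2, that $U=V$ on $\mathcal A$, and that $U$ is convex along every ray from the origin. For large $d$, A3 holds and the dilation step satisfies A4, with $K$ replaced by a constant depending only on $K$.*

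For these targets, Theorem 1 gives relaxation in $O(d^{1/4})$ density and gradient evaluations. Here are three examples.

*Dependent log-concave targets.* Take $U=V$ satisfying A1, with $\nabla^2U\succeq I/K$. The Poincaré inequality follows from the Bakry–Émery criterion. The rest of A2 holds, with a larger constant, whenever the centre is within distance $O(\sqrt d)$ of the mode. Assumption A1 holds for sums of interactions, each involving boundedly many coordinates, if each coordinate occurs in boundedly many terms and the derivatives of orders two to four are uniformly bounded.

*Non-convex targets.* Add to the previous potential a function of oscillation $O(1)$ that satisfies A1. Its gradient is $O(1)$. The Poincaré constant, the masses in A3, and the Dirichlet forms and variances in A4 change by bounded factors. Theorem 1 therefore still applies with the dilation step.

*Light tails.* Sherlock & Thiery (2022) compare their sampler with Hamiltonian Monte Carlo on $U=|x|_M^a/a$, where $|x|_M^2=\sum_ix_i^2/\sigma_i^2$ and $a=4$. Allow any fixed $a>1$ and any $\sigma_i$ in a fixed compact subset of $(0,\infty)$. After a scalar change of units, $U=d\,s^a/a$ with $s=|x|_M/\sqrt d$. Take $V=d\,\Phi(s)$, where $\Phi$ is smooth, $\Phi''>0$, $\Phi(s)=s^a/a$ for $1/5\le s^a\le5$, and $\Phi'(s)/s$ is constant near zero and near infinity. Then $V$ is uniformly convex, satisfies A1–A2 by direct differentiation, and equals $U$ on its shell. Proposition 1 and Theorem 1 give $t_{\rm rel}=O(d^{1/4})$.

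## 4 Discussion

The discrete bounce was introduced to avoid gradient bounds, at the price of occasional backtracking. Theorems 1 and 2 show that it has a second advantage. The continuous-time process must travel between bounces through regions of high density. The discrete chain can reflect at a point of very low density and return almost exactly to its original contour.

Our upper bound concerns the sampler with a radial update; it does not identify the best step size without one. It needs four derivatives and a rough centre. We have not tracked the dependence on $K$, and make no claim of acceleration in the condition number. The factor $(\log d)^{1/4}$ between the upper and lower bounds remains open, as does a sharp bound from a cold start.

## Appendix A. Correctness and preliminary estimates

### A.1 Correctness

We recall the symmetries behind the correctness proof of Sherlock & Thiery (2022). Let $Q$ and $R$ be the operators of Steps 1 and 2, so that $P=QR$, and let $JF(x,v)=F(x,-v)$. The maps
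$$
\iota_1(x,v)=(y,-v),\qquad \iota(x,v)=(z,-v^*)
$$
are involutions preserving Lebesgue measure and $|v|$. The second also preserves $y$. Since $\pi(x)p_1=\pi(x)\wedge\pi(y)$ and $\pi(x)p_2=\{\pi(x)\wedge\pi(z)-\pi(y)\}_+$,
$$
p_1\mu\ \text{ is }\iota_1\text{-invariant},\qquad p_2\mu\ \text{ is }\iota\text{-invariant}. \tag{3}
$$
Thus $QJ$ is $\mu$-reversible. Consequently $Q$ preserves $\mu$, $Q^*=JQJ$, and the positions $(X_0,X_1)$ before and after a stationary Step 1 are exchangeable. The operator $R$ is $\mu$-reversible by construction.

### A.2 Conventions and standard inequalities

In the rest of Appendices A and B we work under the hypotheses of Theorem 1. The constants $c,C>0$ and $d_0$ depend only on $K$. We repeatedly use
$$
d^{-1/2}\le h\le Kd^{-1/4},\qquad h\delta=h^2\sqrt d\le K^2. \tag{4}
$$

Let $\eta\propto e^{-\Phi}$ have a bounded, continuous Hessian, and put $\nabla^*_\eta Z=\langle\nabla\Phi,Z\rangle-\operatorname{div}Z$. Bochner's identity reads
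$$
\eta\{(\nabla_\eta^*Z)^2\}=\eta\left[\operatorname{tr}\{(\nabla Z)^2\}+\langle Z,\nabla^2\Phi\,Z\rangle\right]. \tag{5}
$$
It holds for $Z\in H^1(\eta)$, and in particular for $Z=\nabla w$ with $w$ in the domain of $\nabla^*_\eta\nabla$. If also $\nabla^2\Phi\succeq I/2$, then for $p\ge2$ and any probability measure $\eta'$,
$$
\|f-\eta(f)\|_{L^p(\eta)}\le C\sqrt p\,\|\nabla f\|_{L^p(\eta)},\qquad
W_2(\eta',\eta)^2+\operatorname{KL}(\eta'|\eta)\le C\,\eta'\left(\left|\nabla\log\tfrac{\mathrm d\eta'}{\mathrm d\eta}\right|^2\right). \tag{6}
$$
Here $W_2$ is the Wasserstein distance. These facts are in Bakry et al. (2014) and Aida & Stroock (1994).

Write $g=\nabla V$, $H=\nabla^2V$ and $\nabla^*=\nabla^*_\nu$. The symbols $E$ and $\|\cdot\|$ refer to $(x,v)\sim\nu\otimes\gamma$, and $\|Z\|_{H^1}=\|Z\|+\|\nabla Z\|$. The inner product and norm of $L^2(\mu)$ are $(\cdot,\cdot)_\mu$ and $\|\cdot\|_\mu$. By (5),
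$$
\|\nabla^*Z\|\le C\|Z\|_{H^1},\qquad \|\nabla^2w\|\le\|\nabla^*\nabla w\|+C\|\nabla w\|. \tag{7}
$$

Let $E_v$ denote integration over $v\sim\gamma$ at fixed $x$. Assumption A1 gives $|\Delta g|\le K\sqrt d$. The heat equation gives $|E_vf(x+tv)-f(x)|\le t^2\sup|\Delta f|/2$. Apply this to $g$ and $\Delta V$, and use (4), (6) and Gaussian integration by parts. For $|t|\le2h$ and unit $e$, we obtain
$$
|E_vg(x+tv)-g(x)|\le C,\qquad E_v\langle e,g(x+tv)-g(x)\rangle^2\le C, \tag{8}
$$
$$
E_vV(x+tv)-V(x)=\tfrac12t^2\Delta V(x)+O(1),\qquad tE_v\langle v,g(x+tv)\rangle=t^2\Delta V(x)+O(1). \tag{9}
$$

Let $E_y$ denote conditional expectation given $y=x+hv$, and write $\bar f=E_yf(x)$. The conditional law of $v$ is
$$
\nu_y(\mathrm dv)\propto\exp\{-|v|^2/2-V(y-hv)\}\,\mathrm dv .
$$
Its potential has Hessian between $I/2$ and $2I$. Hence, for scalar or vector $f$,
$$
E_y|f(x)-\bar f|^2\le Ch^2E_y|\nabla f(x)|^2. \tag{10}
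$$

Finally, we measure the roughness of $\phi\in L^2(\nu)$ at scale $h$. Put $\phi_h=(I+h^2\nabla^*\nabla)^{-1}\phi$ and
$$
\mathsf k(\phi)^2=E\{\phi(\phi-\phi_h)\}=\|\phi-\phi_h\|^2+h^2\|\nabla\phi_h\|^2 .
$$
By (10), $\|\phi(x)-\bar\phi\|\le C\mathsf k(\phi)$.

### A.3 The shell

By A1–A2 and $|x||g(x)|\ge d\,\tau(x)$, both $|x|$ and $|g(x)|$ lie between $c\sqrt d$ and $C\sqrt d$ on $\mathcal A$. Within distance $\sqrt d$ of $\mathcal A$ we have $|\nabla\tau|\le Cd^{-1/2}$. On $\mathcal A$, $\pi=c_0\nu$ for a constant $c_0$.

Put $\mathcal A'=\{2/5<\tau<3\}$ and $\mathcal B=\{|v|\le2\sqrt d\}$, so that $\gamma(\mathcal B^c)\le e^{-cd}$. Let $Q_\nu$ be Step 1 for the target $\nu$. We have the following *locality property*: if $v\in\mathcal B$ and one of $x,y,z$ lies in $\mathcal A'$, then all three lie in $\mathcal A$, and $Q$ and $Q_\nu$ have the same proposals and probabilities. Under $E$, the quantities $z,D_i,p_i$ refer to $Q_\nu$.

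Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to one on $[3/4,3/2]$ and zero outside $[1/2,2]$. Define
$$
\zeta=\beta(\tau),\qquad \chi=\zeta\,\beta(\Delta V/|g|^2).
$$
Both are supported in $\mathcal A'$ and have gradients bounded by $Cd^{-1/2}$. For $\theta\in\{\zeta,\chi\}$ and a vector field $W$, set
$$
T_\theta W=\theta\left(W-\frac{\langle W,g\rangle}{\langle x,g\rangle}\,x\right).
$$
This field is tangent to the contours of $V$. The radial correction is invisible to angular functions.

**Lemma 1.** *Let $\phi\in L^2(\nu)$ be angular.*

*(a) We have $1/K\le c_0\le2$. The second moments of $\phi$ under $\pi$ and $\nu$ are comparable, as are its variances.*

*(b) $\|(1-\zeta)\phi\|\le Cd^{-1/2}\|\phi\|$ and $\|(1-\chi)\phi\|\le C\mathsf k(\phi)+Cd^{-1/2}\|\phi\|$.*

*(c) If $W\in H^1(\nu)$ and $Z=T_\theta W$, then $|Z|\le C|W|$, $\|Z\|_{H^1}\le C\|W\|_{H^1}$, and*
$$
|E(\phi\nabla^*Z)-E(\theta\phi\nabla^*W)|\le Cd^{-1/2}\|W\|\,\|\phi\| .
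$$

*Proof.* Let $\nu_\omega$ be the radial distribution of $\nu$. Integration by parts gives $d\,\nu_\omega\{(\tau-1)f\}=\nu_\omega(tf')$. Taking $f=1$ yields $\nu_\omega(\tau)=1$, so $\nu_\omega(t^2)\le Cd$ by A2. Taking $f=t\partial_tV$ yields
$$
d^2\operatorname{Var}_{\nu_\omega}(\tau)=\nu_\omega(t\partial_tV+t^2\partial_t^2V)\le Cd .
$$
Thus $\nu_\omega(\zeta\ne1)\le C/d$ on every ray. This proves the first bound in (b). Together with A3, it shows that the second moment of $\phi$ under either measure is comparable to its part on $\mathcal A$, which proves (a).

For $f\in H^1(\nu)$,
$$
\zeta f(|g|^2-\Delta V)=\nabla^*(\zeta fg)+\langle\nabla(\zeta f),g\rangle .
$$
By (7), this has norm at most $C\sqrt d\|f\|_{H^1}$. Where $\zeta\neq\chi$ we have $\big||g|^2-\Delta V\big|\ge cd$. Hence $\|(\zeta-\chi)f\|\le Cd^{-1/2}\|f\|_{H^1}$. Taking $f=\phi_h$ completes (b).

For (c), put $b=\langle W,g\rangle/\langle x,g\rangle$. On $\mathcal A$,
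$$
|b|\le Cd^{-1/2}|W|,\qquad |\nabla b|\le Cd^{-1/2}(|W|+|\nabla W|).
$$
These give the bounds on $Z$. For smooth angular $\phi$ we have $\langle x,\nabla\phi\rangle=0$, so $E\{\phi\nabla^*(\theta bx)\}=0$. By density this holds for all angular $\phi\in L^2(\nu)$. Finally, $\nabla^*(\theta W)=\theta\nabla^*W-\langle\nabla\theta,W\rangle$. ∎

### A.4 Acceptance probabilities

Given the starting point, the energy error $D_2$ is of order one. Given the rejected point, it is of order $h$. We need both facts.

**Lemma 2.**

*(a) If $x\in\operatorname{supp}\chi$, then $E_vp_1\le Cd^{-8}$.*

*(b) If $x\in\mathcal A'$, then $E_v(1_{\mathcal B}|D_2|)\le C$.*

*(c) If $y\in\mathcal A'$, then $W_2(\nu_y,\gamma)\le C\delta$ and $E_yD_2^4\le Ch^4$.*

*Proof.* (a) Here $\Delta V(x)\ge cd$, so $E_vD_1\ge c\delta^2$ by (9). Also $|\nabla_vD_1|\le C\delta+Kh^2|v|$, which has $L^p(\gamma)$ norm at most $C\delta$ for $p\le d$. Apply (6) and Markov's inequality with $p$ a small multiple of $\delta^2$. This gives $E_vp_1\le Ce^{-c\delta^2}$, and $\delta\ge\log d$.

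(b) Write
$$
\ell=\frac{\langle y-x,g(y)\rangle}{|g(y)|^2},\qquad \hat z=2y-x,\qquad z=\hat z-2\ell g(y).
$$
For $v\in\mathcal B$,
$$
|\ell|\le C\min(h,h^2\Lambda),\qquad \Lambda=1+|\langle v,g(x)\rangle|/|g(x)| . \tag{11}
$$
Taylor expansion at $\hat z$, with $|g(y)-g(x)|+|g(\hat z)-g(y)|\le C\delta$ and (4), gives
$$
D_2=M-2\ell\langle g(x),g(\hat z)-g(y)\rangle+O(\Lambda^2),\qquad M=V(\hat z)-V(x)-2h\langle v,g(y)\rangle .
$$
By (9), $E_vM=O(1)$. Since $|\nabla_vM|\le4Kh^2|v|$, its variance is $O(1)$. By (8) and (11), the middle term has mean absolute value at most $Ch^2\sqrt d\le C$ on $\mathcal B$.

(c) By (6), $W_2(\gamma,\nu_y)^2\le Ch^2\int|g(y-hv)|^2\gamma(\mathrm dv)\le C\delta^2$.

Put $n=g(y)/|g(y)|$ and $S=I-2nn^\top$. At fixed $y$, $D_2=V(y+hSv)-V(y-hv)$. Therefore $|\nabla_vD_2|=h\Gamma(v)$, where
$$
\Gamma(v)=|Sg(y+hSv)+g(y-hv)|
$$
is $2Kh$-Lipschitz. With $m(v)=g(y+hv)+g(y-hv)-2g(y)$,
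$$
\Gamma(v)\le|m(v)|+2|\langle n,g(y+hv)-g(y)\rangle|+2Kh|\langle v,n\rangle| .
$$
Assumption A1 gives $|\nabla m|\le2Kh^2|v|$. Hence (6) and (8) show that $\gamma(\Gamma)\le C$. The Wasserstein bound then gives $\nu_y(\Gamma)\le C+Ch\delta\le C$, and (6) gives $\nu_y(\Gamma^4)\le C$. A further use of (6) yields $E_y(D_2-E_yD_2)^4\le Ch^4$.

Let $\nu_y'$ be the image of $\nu_y$ under the isometry $-S$. Then $D_2=\log(\mathrm d\nu_y/\mathrm d\nu_y')$, so by (6),
$$
0\le E_yD_2=\operatorname{KL}(\nu_y|\nu'_y)\le Ch^2\nu_y(\Gamma^2)\le Ch^2 .
$$
∎

## Appendix B. Proof of Theorem 1

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto angular functions, and write $F^\perp=F-\Pi F$. Refreshment damps $F^\perp$ directly. To control $\Pi F$, we show that Step 1 acts as a transport on its smooth part and damps its rough part.

### B.1 Transport along contours

**Lemma 3.** *Let $Z\in H^1(\nu)$ vanish outside $\operatorname{supp}\chi$ and satisfy $\langle Z,g\rangle=0$. Put $\psi(x,v)=1_{\mathcal B}(v)\langle v,Z(x)\rangle$. Then*
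$$
\|(Q_\nu-I)\psi\|\le Ch\|Z\|_{H^1}, \tag{12}
$$
*and, for every $\phi\in L^2(\nu)$,*
$$
\big|E\{\psi(Q_\nu-I)\phi\}-2hE(\phi\nabla^*Z)\big|\le C\|Z\|_{H^1}\{h\,\mathsf k(\phi)+d^{-2}\|\phi\|\}. \tag{13}
$$

*Proof.* With $n=g(y)/|g(y)|$, define
$$
\Psi=1_{\mathcal A'}(y)1_{\mathcal B}(v)\,\langle v-\langle v,n\rangle n,\bar Z\rangle .
$$
Then $\Psi\circ\iota=-\Psi$. We first prove that
$$
\|\psi-\Psi\|\le Ch\|Z\|_{H^1}. \tag{14}
$$
Both functions vanish unless $y\in\mathcal A'$ and $v\in\mathcal B$. On that set,
$$
\psi-\Psi=\langle v,Z(x)-\bar Z\rangle+\langle v,n\rangle\langle n,\bar Z\rangle .
$$

At fixed $y$, let $B(v)=Z(y-hv)-\bar Z$. Directly from the definitions,
$$
\langle v,B\rangle=\nabla^*_{\nu_y}B+h\nabla^*Z(x)-h\langle g(x),\bar Z\rangle .
$$
The first two terms have norm at most $Ch\|Z\|_{H^1}$ by (5), (7) and (10). Tangency gives
$$
\langle g(x),\bar Z\rangle=\langle g(x)-\bar g,\bar Z\rangle-E_y\langle g(x)-\bar g,Z(x)-\bar Z\rangle .
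$$
By (10), this has norm at most $Ch\|Z\|+Ch^2\sqrt d\|\nabla Z\|\le C\|Z\|_{H^1}$.

For the normal component, Lemma 2(c) gives $E_y\langle v,n\rangle^2\le C\delta^2$. Jensen's inequality, tangency and (8) give
$$
\|\langle g(y),\bar Z\rangle\|\le\|\langle g(y)-g(x),Z(x)\rangle\|\le C\|Z\| .
$$
Since $|g(y)|\ge c\sqrt d$, this proves (14).

Integration by parts under $\nu_y$ gives $E_yv=h\bar g$. For $y\in\mathcal A'$ we have $|\bar g-g(y)|\le KhE_y|v|\le C\delta$, so the component of $E_yv$ orthogonal to $n$ is bounded. By (6), $E_y\Psi^4\le C|\bar Z|^4$. Now $p_3\le1\wedge|D_2|$. Lemma 2, (3) and (14) therefore imply
$$
\begin{aligned}
\|p_1^{1/2}\psi\|&\le Cd^{-2}\|Z\|,\\
\|p_2^{1/2}(\psi+\psi\circ\iota)\|&\le2\|\psi-\Psi\|\le Ch\|Z\|_{H^1},\\
\|p_3\psi\|&\le\|\psi-\Psi\|+\|D_2\Psi\|\le Ch\|Z\|_{H^1}.
\end{aligned} \tag{15}
$$
As $\psi$ is odd in $v$,
$$
(I-Q_\nu)\psi=p_1(\psi+\psi\circ\iota_1)+p_2(\psi+\psi\circ\iota)+2p_3\psi ,
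$$
and (12) follows from (3) and (15).

For (13), the first-stage move contributes at most $2\|p_1^{1/2}\psi\|\|\phi\|$. Put $\varphi=\phi(x)-\bar\phi$. Since $\iota$ preserves $y$, the second-stage contribution is
$$
E\{p_2\psi(\varphi\circ\iota-\varphi)\}=E\{p_2(\psi\circ\iota-\psi)\varphi\}=-2E(\psi\varphi)+O(h\|Z\|_{H^1}\|\varphi\|),
$$
by (3) and (15). Because $E_v\psi=0$, we have $-E(\psi\varphi)=E(\psi\bar\phi)$. Removing $1_{\mathcal B}$ from $\psi$ changes this by at most $Ce^{-cd}\|Z\|\|\phi\|$. Integration by parts under $\nu_y$ gives $E_y\langle v,Z(x)\rangle=hE_y\nabla^*Z(x)$. Hence
$$
E\{\langle v,Z(x)\rangle\bar\phi\}=hE(\phi\nabla^*Z)-hE(\varphi\nabla^*Z).
$$
Use (7) and $\|\varphi\|\le C\mathsf k(\phi)$ to conclude. ∎

### B.2 Damping of rough functions

Define the quadratic form $\mathcal D(F)=\|F\|_\mu^2-\|\Pi QF\|_\mu^2$. It satisfies $0\le\mathcal D(F)\le\|F\|^2_\mu$.

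**Lemma 4.** *Every angular $\phi\in L^2(\nu)$ satisfies $\mathsf k(\phi)\le C\mathcal D(\phi)^{1/2}+Cd^{-1/2}\|\phi\|$.*

*Proof.* **Step 1: an averaging operator.** For a smooth angular function $f$ and $x\in\mathcal A'$, put
$$
Nf(x)=E_v\big[\beta(|v|^2/d)\{p_1f(y)+p_2^2f(z)\}\big],\qquad
s_f(x)^2=E_v\big[1_{\mathcal B}\{p_1f(y)^2+p_2f(z)^2\}\big].
$$
Since $p_1+p_2^2\ge(1\wedge e^{-D_2})^2/2$, Lemma 2(b) gives $N1\ge c$. The function $Nf$ is locally Lipschitz. We claim that, for almost every $x\in\mathcal A'$ and every unit vector $e\perp g(x)$,
$$
|Nf(x)|+h|\partial_eNf(x)|\le Cs_f(x). \tag{16}
$$

The bound on $Nf$ is Cauchy–Schwarz. For the derivative, write the expectation as an integral over $y$ against the $N(x,h^2I)$ density. In the first-stage term, hold $y$ fixed. Then $\partial_ep_1=0$. Differentiating the Gaussian density and the cutoff produces a factor $O(|\langle v,e\rangle|/h)$, as required.

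**Step 2: the second-stage term.** We move $y$ together with $x$ so that $z$ stays on its ray. In this step $v\in\mathcal B$, and $g,H$ without arguments are evaluated at $y$. With $\ell$ as in Lemma 2(b), define
$$
G=(I-\ell H)^{-1},\quad q=G\{g+H(z-y)\},\quad
\alpha=\frac{\langle2g-q,e\rangle}{\langle q,z\rangle},\quad \xi=\tfrac12G(e+\alpha z).
$$
By (11), $|G-I|_{\rm op}\le C|\ell|\le Ch$. Both $g$ and $q$ are within $C\delta$ of $g(x)$. Thus
$$
\langle q,z\rangle\ge d/4,\qquad|\alpha|\le C\delta/d,\qquad|\xi-e/2|\le Ch .
$$
Let a dot denote differentiation along $(\dot x,\dot y)=(e,\xi)$. Then
$$
|g|^2\dot\ell=\langle g+H(z-y),\xi\rangle-\langle g,e\rangle=0,\qquad
\dot z=2(I-\ell H)\xi-e=\alpha z .
$$
Hence $f(z)$ has zero derivative along this field. Write $\Theta=\beta(|v|^2/d)p_2^2$. Integration by parts in $y$ gives
$$
\partial_eE_v\{\Theta f(z)\}=E_v\left[f(z)\left\{\dot\Theta+\Theta\operatorname{div}_y\xi-\Theta\,\frac{\langle v,\xi-e\rangle}{h}\right\}\right]. \tag{17}
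$$

We bound the three terms in turn. Assumption A1 gives, successively,
$$
|\nabla_y\ell|\le Cd^{-1/2},\qquad|\nabla_yz|_{\rm op}\le C,\qquad|\nabla_yq|_{\rm op}\le C\delta,\qquad|\nabla_y\alpha|\le C\delta/d .
$$
Also $|\operatorname{tr}(G\,\partial_\xi H)|\le C\sqrt d$. Therefore
$$
\operatorname{div}_y\xi=\langle\nabla_y\ell,GH\xi\rangle+\ell\operatorname{tr}(G\,\partial_\xi H)+\tfrac12\langle\nabla_y\alpha,Gz\rangle+\tfrac12\alpha\operatorname{tr}(G\nabla_yz)=O(\delta).
$$
Next, by (4), (11) and $|z-x|\le4\delta$,
$$
|\langle v,\xi-e\rangle|\le C\Lambda',\qquad\Lambda'=\Lambda+|\langle v,e\rangle|+|\langle v,x\rangle|/|x| .
$$
Finally, the derivatives of $V(x)$, $V(y)$ and $V(z)$ along the field are $0$, $\langle g,\xi\rangle=O(\delta)$ and $\alpha\langle g(z),z\rangle=O(\delta)$. The probability $p_2$ is $1$-Lipschitz in each of $D_1,D_2$. Hence $|\dot\Theta|\le Cp_2\{\delta+\Lambda'/(hd)\}$.

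Since $\delta\le K^2/h$, the expression in braces in (17) is bounded by $Cp_2\Lambda'/h$. As $E_v\Lambda'^2\le C$, Cauchy–Schwarz proves (16).

**Step 3: conclusion.** Set $\tilde f=Nf/N1$. For a constant $a$ we have $\tilde f-a=N(f-a)/N1$. Applying (16) to $f-a$ and to $1$ gives
$$
|\tilde f(x)-a|+h|\partial_e\tilde f(x)|\le Cs_{f-a}(x).
$$
At each $x$ choose $a=\phi(x)$. By locality, the $L^2(\nu)$ norm over $\mathcal A'$ of the right side is at most $C\varepsilon$, where $\varepsilon^2$ is the mean square of $f(X_1)-\phi(X_0)$ under a stationary Step 1 for $\pi$.

Take $W=h^2\nabla\phi_h$ and $Z=T_\zeta W$, and write $\mathsf k=\mathsf k(\phi)$. Then $\nabla^*W=\phi-\phi_h$. By (7) and Lemma 1(c), $\|Z\|\le Ch\mathsf k$ and $\|\nabla^*Z\|\le C\mathsf k$. Lemma 1 and $Z\perp g$ now give
$$
\begin{aligned}
\mathsf k^2=E(\phi\nabla^*W)
&=E\{(\phi-\tilde f)\nabla^*Z\}+E\langle\nabla\tilde f,Z\rangle+O(d^{-1/2}\mathsf k\|\phi\|)\\
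&\le C\mathsf k\,(\varepsilon+d^{-1/2}\|\phi\|).
\end{aligned}
$$
Let $f$ tend to $\Pi Q\phi$ in $L^2(\pi)$. By exchangeability, $\varepsilon^2$ is also the mean square of $\phi(X_1)-f(X_0)$. It therefore tends to $\mathcal D(\phi)$. ∎

### B.3 The corrector

**Lemma 5.** *There is a linear operator $A$ on $L^2(\mu)$ with $\Pi A=0$ whose operator norms satisfy*
$$
\|A\|\le C,\qquad\|(Q^*-I)A\|\le Ch,\qquad\|A(Q-I)\|\le Ch .
$$
*For every angular $\phi\in L^2_0(\mu)$,*
$$
(A\phi,(Q-I)\phi)_\mu\ge ch\|\phi\|_\mu^2-Ch\,\mathcal D(\phi). \tag{18}
$$

*Proof.* Given $F$, put $f=\chi E_vF$ and use A2 to solve $\nabla^*\nabla w=f-\nu(f)$. Define
$$
Z=T_\chi\nabla w,\qquad AF(x,v)=1_{\mathcal B}(v)\langle v,Z(x)\rangle .
$$
By (7) and Lemma 1, $\|Z\|_{H^1}\le C\|F\|_\mu$, so $\|A\|\le C$. The function $AF$ is odd in $v$. Thus $\Pi A=0$ and $(Q^*-I)A=-J(Q-I)A$. Locality and (12) give the second norm bound.

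For the third, we compute $A^*$. Given $F'\in L^2(\mu)$, there is a vector field $Y$, independent of $F$, with
$$
(AF,F')_\mu=c_0E\langle\nabla w,Y\rangle,\qquad\|Y\|\le C\|F'\|_\mu .
$$
Indeed, $Y$ is the transpose of the matrix $T_\chi$ applied to $E_v(1_{\mathcal B}vF')$. Let $\nabla b_0$, with $\nu(b_0)=0$, be the orthogonal projection of $Y$ onto gradients in $L^2(\nu)$. Then $(AF,F')_\mu=c_0E(fb_0)$. Hence $b=A^*F'=\chi b_0$ satisfies $\|b\|_{H^1}\le C\|F'\|_\mu$.

Since $b$ does not depend on $v$, $\|(Q^*-I)b\|_\mu^2=\|(Q-I)b\|_\mu^2$. This is at most the mean square of $b(X_1)-b(X_0)$. By (3), moves with $v\notin\mathcal B$ contribute at most $Ce^{-cd}\|b\|^2$. By (3), locality and Lemma 2(a), the remaining first-stage moves contribute at most $Cd^{-8}\|b\|^2$. The remaining second-stage moves contribute at most
$$
c_0E[p_2\{b(z)-b(x)\}^2]\le4c_0\|b(x)-\bar b\|^2\le Ch^2\|\nabla b\|^2 .
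$$
This proves the third bound.

For $F=\phi$, Lemma 1 gives
$$
E(\phi\nabla^*Z)=\operatorname{Var}_\nu(\chi\phi)+O(d^{-1/2}\|\phi\|^2)\ge c\|\phi\|_\mu^2-C\mathsf k(\phi)^2 .
$$
By locality, (13) and Young's inequality, $(A\phi,(Q-I)\phi)_\mu\ge ch\|\phi\|_\mu^2-Ch\,\mathsf k(\phi)^2$. Lemma 4 gives (18) for large $d$. ∎

### B.4 Completion of the proof

Write $R=(1-r)I+rM$, where $M$ redraws the velocity and applies the radial kernel. The operator $M$ is a self-adjoint contraction with $M\Pi=\Pi$. By A4, $(F,(I-M)F)_\mu\ge K^{-1}\|F^\perp\|_\mu^2$. Since $r\le1/2$, we have $0\le R\le I$, and so
$$
\|F\|_\mu^2-\|RF\|_\mu^2\ge\frac rK\|F^\perp\|_\mu^2,\qquad\|RF-F\|_\mu\le2r\|F^\perp\|_\mu . \tag{19}
$$

Fix $F_0\in L^2_0(\mu)$ of norm one. Put $F_k=P^kF_0$ and
$$
a_k=\|F_k\|_\mu^2-\|F_{k+1}\|_\mu^2,\qquad b_k=\|F_k^\perp\|_\mu+\|F_{k+1}^\perp\|_\mu .
$$
Then $\sum_ka_k\le1$, and (19) gives $\sum_kb_k^2\le C/r$.

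Let $\mathcal C(F)=(AF,F)_\mu$. For a given $k$, write $G=RF_k$ and $\phi=\Pi F_k=\Pi G$. By (19),
$$
|\mathcal C(G)-\mathcal C(F_k)|\le Cr\,b_k\|F_k\|_\mu .
$$
By Lemma 5, including $\Pi A=0$,
$$
\begin{aligned}
\mathcal C(QG)-\mathcal C(G)&=(AG,(Q-I)G)_\mu+(A(Q-I)G,QG)_\mu\\
&\ge ch\|\phi\|_\mu^2-Ch\,\mathcal D(\phi)-Ch\,b_k\|F_k\|_\mu .
\end{aligned}
$$
Moreover, $\mathcal D(\phi)\le2\mathcal D(G)+2\|G^\perp\|_\mu^2\le2a_k+2b_k^2$ and $\|\phi\|_\mu^2\ge\|F_k\|_\mu^2-b_k^2$. Young's inequality yields
$$
\mathcal C(F_{k+1})-\mathcal C(F_k)\ge ch\|F_k\|_\mu^2-Cha_k-C\frac{(h+r)^2}{h}b_k^2 .
$$
Sum over $k$ and use $|\mathcal C(F_k)|\le C$:
$$
\sum_{k\ge0}\|F_k\|_\mu^2\le C\left\{\frac1h+1+\frac{(h+r)^2}{h^2r}\right\}\le C\left(\frac1r+\frac r{h^2}\right).
$$
The norms $\|F_k\|_\mu$ are non-increasing, so $n\|P^n\|^2\le C(1/r+r/h^2)$. Since $h^2=\delta^2/d$, Theorem 1 follows. ∎

## Appendix C. Lower bounds and the dilation step

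### C.1 Proof of Theorem 2

Let $H$ be the precision matrix.

(i) Suppose that $0<\pi(\mathcal S)\le1/2$ and that, at stationarity and conditionally on $x\in\mathcal S$, the position leaves $\mathcal S$ in one iteration with probability at most $\epsilon$. By a union bound, the lag-$n$ covariance of $1_{\mathcal S}$ is at least $\pi(\mathcal S)\{1-n\epsilon-\pi(\mathcal S)\}$. Hence $t_{\rm rel}\ge1/(4\epsilon)$. We apply this to two cones, which radial kernels cannot leave.

First take $\mathcal S=\{x_1>0\}$. Leaving it requires $|x_1|\le h|v_1|$ at the state just before or just after Step 1. Both states have law $\mu$, so $\epsilon\le Ch$.

Next write $x=(x_a,x_b)$ for the blocks with precision $1$ and $2$, and take $\mathcal S=\{|x_a|\le|x_b|/10\}$. Given $x/|x|$, the variable $\langle x,Hx\rangle$ is $\chi^2_d$. Fix a small $\eta>0$. Conditionally on $x\in\mathcal S$, outside an event of probability $Ce^{-c\min(\delta^2,d)}$,
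$$
|x|^2\le2d,\qquad\big||v_j|^2-d/2\big|\le\eta d,\qquad h|\langle v_j,x_j\rangle|\le\eta\delta^2\qquad(j=a,b).
$$
When these inequalities hold, $D_1\ge\delta^2/2$ and
$$
\ell=\frac{\langle y-x,Hy\rangle}{|Hy|^2}=\frac{\{3/2+O(\eta)\}\delta^2}{|Hx|^2+\{5/2+O(\eta)\}\delta^2}.
$$
Thus $c\min(1,\delta^2/d)\le\ell\le2/3$ and $\ell|x_a|^2\le\delta^2/200$.

Now $(x+z)/2=y-\ell Hy$ and $z-x\perp Hy$. It follows that
$$
\begin{aligned}
D_2&=\ell\langle z-x,(2I-H)Hy\rangle=2\ell\langle y_a-x_a-\ell y_a,\,y_a\rangle\\
&=2\ell\{(1-\ell)\delta^2/2-\ell|x_a|^2+O(\eta\delta^2)\}\ge\ell\delta^2/4 .
\end{aligned}
$$
Since $p_1+p_2\le\max(e^{-D_1},e^{-D_2})$, we obtain $\epsilon\le C\exp\{-c\min(\delta^4/d,d)\}$. This proves the first inequality in (i). The second follows by considering separately whether $\delta^4$ is below or above a large multiple of $d\log d$.

(ii) For any $\mathscr F$ we have $p_i\le e^{-D_i}$ for $i=1,2$. By exchangeability, the mean square change of $U$ in Step 1 is at most $4\sup_{t\ge0}t^2e^{-t}$. Without radial updates, its mean square change in $n$ iterations is therefore at most $Cn^2$. At $n=t_{\rm rel}$ it is at least $\operatorname{Var}_\pi(U)=d/2$.

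(iii) The function $\phi(x)=x_1/|x|$ is unchanged by radial updates. It satisfies $\operatorname{Var}_\pi(\phi)\ge c/d$ and $\mu(\langle v,\nabla\phi\rangle^2)\le\pi(|x|^{-2})\le C/d$. By stationarity, its mean square change over time $t$ is at most $Ct^2/d$. The assumed contraction therefore forces $t\ge c$. The stationary bounce rate is $\mu(\langle v,Hx\rangle_+)\ge c\sqrt d$. ∎

### C.2 Proof of Proposition 1

On each ray choose $t_*$ with $\tau(t_*\omega)=1$, which is possible by A2. Write $t=t_*e^{s/\sqrt d}$. The density of $s$ is proportional to $e^{-\Phi(s)}$, where $\Phi(s)=U(t\omega)-s\sqrt d$. In this variable, (2) is random walk Metropolis with standard Gaussian increments.

Convexity gives $\partial_tU\ge d/t_*$ for $t\ge t_*$, and the reverse inequality for $t\le t_*$. Hence $\Phi'\ge1$ almost everywhere on $s\ge1$, and $\Phi'\le-1/2$ almost everywhere on $s\le-1$. On $\mathcal I=[-3,3]$ we have $|t-t_*|\le C$. These points lie in $\mathcal A$, and there $|\Phi'|=\sqrt d\,|\tau-1|\le C$. The density of $s$ is thus bounded above and below on $\mathcal I$, which proves A3.

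Let $\mathcal E$ be the Dirichlet form of the dilation step, and take norms in $L^2(\pi_\omega)$. Subtract from $f$ its conditional mean on $\mathcal I$. The transition density is bounded below on $\mathcal I^2$, so $\|f1_{\mathcal I}\|^2\le C\mathcal E(f)$.

For $s>3$ and $a\in[1,2]$, the proposal $s-a$ is always accepted, and $\Phi(s)-\Phi(s-a)\ge1/2$. Write $f(s)=\{f(s)-f(s-a)\}+f(s-a)$ and average over $a$. This gives
$$
\|f1_{s>3}\|\le C\mathcal E(f)^{1/2}+e^{-1/4}\big(\|f1_{s>3}\|+\|f1_{\mathcal I}\|\big).
$$
The same argument applies to $s<-3$. Hence $\operatorname{Var}_{\pi_\omega}(f)\le C\mathcal E(f)$ uniformly in $\omega$, which is A4. ∎
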